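# THE DISCOUNT FACTORS FOR WHICH FOLLOWING THE LEADER OF TWO NORMAL VARIABLES IS UNIFORMLY OPTIMAL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper asks how far a theorem of Brown [2] extends when the stages of his process carry unequal weights. In that process two random variables are observed at every stage. One of them must be named in advance, and its value is recorded. The *leader policy* names the variable with the larger past total. Brown proved that, for a symmetric exponential family, this policy maximizes the expectation of every nondecreasing function of the sum of the recorded values, under every symmetric prior. We call a policy with this property *uniformly optimal*.

The nearest related results concern the two-armed bandit, in which the variable not named goes unseen. For two interchanged hypotheses, Feldman [5] showed that the myopic policy maximizes the expected sum. Chen, Lin and Zhang [3] extended this to functions of the sum, still with equal weights. General discount sequences were studied by Berry and Fristedt [1], for a linear payoff. Discounting and a nonlinear payoff together are known to lead to nonstationary optimal policies in Markov decision processes [6]. We know of no earlier treatment of this combination for Brown's process.

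The answer turns out to be arithmetical. Let $\beta_j$ be the positive root of
$$\beta+\beta^2+\cdots+\beta^j=1. \tag{1.1}$$
Thus $\beta_1=1$, $\beta_2=(\sqrt5-1)/2$, $\beta_3=0.543\ldots$, and $\beta_j$ decreases to $\frac12$. Suppose the two variables are jointly normal with known equal variances and known correlation, and let the $n$th recorded value have weight $\beta^{n-1}$, where $0<\beta<1$. We show that, *over infinitely many stages, the leader policy is uniformly optimal if and only if $\beta\le\frac12$ or $\beta$ is one of $\beta_2,\beta_3,\ldots$* (Theorem 2). For the remaining $\beta$ no policy is uniformly optimal.

For the same normal variables we find the exact set of such $\beta$ for each finite number of stages (Corollary 1). From four stages on, Brown's case $\beta=1$ is an isolated point of this set. We also find all positive weight sequences for which the leader policy is uniformly optimal at every finite horizon (Theorem 1). Finally, an example on five points (Theorem 3) shows that over Brown's whole class of families nothing can be gained: all weights after the first must be equal.

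The positive results adapt the interchange of two successive choices used in [5] and [2]. With unequal weights the interchange leaves a remainder. For normal variables the remainder has the same form as the original expression, with one weight subtracted from the other, so the step can be repeated. The negative results come from exponential payoffs, which turn the process into a noisy greedy expansion of a number in the base $1/\beta$.

Dajani, de Vries, Komornik and Loreti [4] proved that, among bases in $(1,2)$, the numbers $1/\beta_j$ are exactly those in which every greedy expansion is best at every step. The two sign sequences compared at the end of §3 correspond to the digit blocks compared in [4]. That comparison is not enough for infinitely many stages, since the noiseless remainders both tend to zero. A separate argument is given in §5.

**2. Description of the weighted process.** Given a parameter $\theta$, let the vectors $x^n=(x_1^n,x_2^n)$, $n=1,2,\ldots$, be independent with a common distribution. Put
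$$u_n=\tfrac12(x_1^n+x_2^n),\qquad v_n=\tfrac12(x_1^n-x_2^n),\qquad D_n=v_1+\cdots+v_n,\qquad D_0=0 .$$
A *policy* selects signs $\sigma_n=\pm1$. The sign $\sigma_n$ may depend on $x^1,\ldots,x^{n-1}$ and on an independent randomization. The value recorded at stage $n$ is $u_n+\sigma_nv_n$. The leader policy is $\sigma_n=\operatorname{sgn}D_{n-1}$, where $\operatorname{sgn}0=1$.

The number of stages, or *horizon*, is $N\le\infty$. The weights $a_n$ are positive, and are summable if $N=\infty$. The *weighted total* is
$$R_N=\sum_{n=1}^N a_n(u_n+\sigma_nv_n). \tag{2.1}$$
A prior is *symmetric* if it is unchanged when the two coordinates are interchanged. A policy is *uniformly optimal* if it maximizes $\Pr\{R_N>r\}$ for every real $r$ and every symmetric prior. Such a policy maximizes $Ew(R_N)$ for every nondecreasing $w$ for which the expectations exist. Conversely, it is enough to check bounded continuous nondecreasing $w$.

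The following assumption is in force in §§3–5.

ASSUMPTION 1. The vector $x^n$ is bivariate normal with unknown means, known equal variances, and known correlation in $(-1,1)$.

This includes two independent normal populations of known common variance, and is a special case of the model of [2]. After a change of scale, $u_n$ and $v_n$ are independent, with laws $\mathcal N(m,\tau^2)$ and $\mathcal N(t,1)$. The parameter is $(m,t)$, and a prior is symmetric when it is invariant under $t\mapsto-t$. The letter $Z$, with or without affixes, denotes independent standard normal variables.

**3. Statement and proof of the theorem for finitely many stages.** Empty sums below are zero.

THEOREM 1. *Let Assumption 1 hold and let $N<\infty$.*

(a) *Suppose that for each $n$ with $2\le n\le N$, either $a_n=a_{n+1}+\cdots+a_j$ for some $j$ with $n<j\le N$, or $a_n\ge a_{n+1}+\cdots+a_N$. Then the leader policy is uniformly optimal.*

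(b) *Suppose that for some $n$ with $2\le n<N$,*
$$a_{n+1}+\cdots+a_{N-1}<a_n<a_{n+1}+\cdots+a_N. \tag{3.1}$$
*Then the leader policy is not uniformly optimal.*

*Consequently, given an infinite sequence of positive weights, the leader policy is uniformly optimal at every finite horizon if and only if each $a_n$, $n\ge2$, either is a partial sum of the series $a_{n+1}+a_{n+2}+\cdots$ or is at least the sum of that series.*

*Proof of* (a). A symmetric prior is a mixture of priors which give equal mass to $(m,t)$ and $(m,-t)$, $t\ge0$. The leader policy does not involve $m$ or $t$, so it suffices to treat one such prior. Relative to the parameter $(m,0)$, the observations then have density $e^{-Nt^2/2}\cosh(tD_N)$. Fix a bounded nondecreasing $w$. We must maximize the expectation of $w(R_N)\cosh(tD_N)$ under $(m,0)$.

On Borel functions satisfying $|f(r,d)|\le \text{const}\cdot e^{t|d|}$, define
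$$P_cf(r,d)=Ef(r+cZ,\,d+Z),\qquad K_af(r,d)=Ef(r+a(m+\tau Z),\,d),$$
and let $\Gamma_c=P_c-P_{-c}$. The operators $P_c$ and $K_a$ are convolutions with probability measures. They therefore commute, and they preserve the property of being nondecreasing in $d$.

The dynamic programming recursion, in the state $(r,d)=(R_n,D_n)$, is
$$g_N(r,d)=w(r)\cosh(td),\qquad g_{n-1}=\max_{\sigma=\pm1}K_{a_n}P_{\sigma a_n}g_n. \tag{3.2}$$
The advantage of $\sigma_n=1$ over $\sigma_n=-1$ is
$$\Delta_n=K_{a_n}\Gamma_{a_n}g_n ,$$
evaluated at $(R_{n-1},D_{n-1})$. The reflection $d\mapsto-d$ interchanges $P_c$ and $P_{-c}$. Hence every $g_n$ is even in $d$, and every $\Delta_n$ is odd in $d$. In particular either choice is optimal at the first stage. It remains to show that $\Delta_n$ is nondecreasing in $d$ for $n\ge2$.

Define sets of numbers by
$$A_N=[0,\infty),\qquad A_{n-1}=\{0\}\cup(a_n+A_n).$$
The hypothesis of (a) says that $a_n\in A_n$ for $2\le n\le N$. It is therefore enough to prove, for $n=N,N-1,\ldots,2$, that
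$$\Gamma_cg_n\ \text{ is nondecreasing in } d \text{ for every } c\in A_n. \tag{3.3}$$

For $n=N$, the addition formula for $\cosh$ gives
$$\Gamma_cg_N(r,d)=\sinh(td)\,E\big[\{w(r+cZ)-w(r-cZ)\}\sinh(tZ)\big].$$
When $c\ge0$ the integrand is nonnegative, so (3.3) holds.

Now assume (3.3) for some $n\ge3$, and write $a=a_n$. Since $a\in A_n$, the function $\Delta_n$ is nondecreasing in $d$. Let $c\in A_{n-1}$. As $\Gamma_0=0$, we may suppose that $c-a\in A_n$. The centered normal vectors
$$(cZ-aZ',\ Z+Z')\qquad\text{and}\qquad\big((c-a)Z+\sqrt{2ac}\,Z',\ Z+Z''\big)$$
both have variances $c^2+a^2$ and $2$, and covariance $c-a$. Define $Mf(r,d)=Ef(r+\sqrt{2ac}\,Z',d+Z'')$. The equality of these two laws, and of their reflections in the first coordinate, gives
$$P_cP_{-a}=MP_{c-a},\qquad P_{-c}P_a=MP_{a-c}. \tag{3.4}$$
By (3.2),
$$g_{n-1}=K_aP_{-a}g_n+\max(\Delta_n,0)=K_aP_ag_n-\min(\Delta_n,0).$$
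Apply $P_c$ to the first of these expressions and $P_{-c}$ to the second, and subtract. Using (3.4), we obtain
$$\Gamma_cg_{n-1}=K_aM\,\Gamma_{c-a}g_n+P_c\max(\Delta_n,0)+P_{-c}\min(\Delta_n,0). \tag{3.5}$$
All three terms on the right are nondecreasing in $d$. This completes the induction and proves (a).

For (b), and again in §5, we need a test for failure. Allow $N\le\infty$. Fix a stage $n\ge2$ and put $b_k=a_{n+k}/a_n$ for $0\le k\le N-n$. Given positive numbers $x,\kappa,T$ and signs $\eta,\varepsilon_0$, define
$$
\begin{gathered}
y_0=x,\qquad y_{k+1}=y_k-b_k\varepsilon_k+\zeta_k,\qquad \zeta_k=\eta\kappa+Z_k/T,\\
\varepsilon_k=\operatorname{sgn}y_k\quad(k\ge1),
\end{gathered}\tag{3.6}
$$
and
$$F(\varepsilon_0)=\sum_{\eta=\pm1}E\exp\Big\{T^2\kappa\eta\Big(x-\sum_{k\ge0}b_k\varepsilon_k\Big)\Big\}. \tag{3.7}$$
The *noiseless paths* $y_k^+$ and $y_k^-$ are the solutions of (3.6) with every $\zeta_k$ replaced by $0$, for $\varepsilon_0=1$ and $\varepsilon_0=-1$ respectively.

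LEMMA 1. *If $F(1)>F(-1)$ for some $x,\kappa,T>0$, then the leader policy is not uniformly optimal.*

*Proof.* Give equal prior mass to $(m,t)=(0,\pm T\kappa)$, and take $w(r)=-\exp(-Tr/a_n)$. Condition on the first $n-1$ stages, with $D_{n-1}=Tx$. The posterior probability that $t=\eta T\kappa$ is proportional to $\exp(T^2\kappa\eta x)$.

Choose $\sigma_n=\varepsilon_0$, follow the leader afterward, and write $\varepsilon_k=\sigma_{n+k}$. The loss $-w(R_N)$ is the product of a known factor, an independent factor involving only the $u_{n+k}$, and the factor $\exp(-T\sum b_k\varepsilon_kv_{n+k})$. The standard normal density $\varphi$ satisfies
$$e^{-\alpha v}\varphi(v-t)=e^{\alpha^2/2-\alpha t}\varphi(v-t+\alpha).$$
Use this at each stage, with $\alpha=Tb_k\varepsilon_k$. Given $\eta$, the expectation of the last factor becomes
$$\exp\Big(\tfrac12T^2\sum b_k^2\Big)\;E\exp\Big(-T^2\kappa\eta\sum b_k\varepsilon_k\Big),$$
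where now $y_k=D_{n+k-1}/T$ obeys (3.6). If $N=\infty$, this follows by truncating the sums and passing to the limit. The truncated factors are bounded in $L^2$, by the same identity with $2\alpha$, and the sums $\sum b_k\varepsilon_k$ are bounded.

Thus the conditional expected loss is $F(\varepsilon_0)$ times a positive quantity which does not depend on $\varepsilon_0$. For fixed $x$, almost surely no $y_k$ vanishes, so each $\varepsilon_k$ is locally constant in $x$. By bounded convergence $F(\pm1)$ is continuous in $x$. Hence $F(1)>F(-1)$ on an interval $I$ of positive values of $x$.

Since $n\ge2$, the event $D_{n-1}/T\in I$ has positive probability. Reversing the leader's choice at stage $n$ on this event strictly reduces the expected loss, which is finite. This proves the lemma.

*Proof of* (b). Put $J=N-n$ and $B_j=b_1+\cdots+b_j$. By (3.1) the numbers
$$\xi=1-B_{J-1},\qquad \xi'=B_J-1 \tag{3.8}$$
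are positive. For $0<x<\xi$ the noiseless paths are
$$
\begin{gathered}
y_k^+=x-1+B_{k-1}<0,\qquad y_k^-=x+1-B_{k-1}>0\qquad(1\le k\le J),\\
y_{J+1}^+=x+\xi',\qquad y_{J+1}^-=x-\xi'.
\end{gathered}\tag{3.9}
$$
Take $\kappa=T^{-2}$ and let $T\to\infty$. With probability tending to one, the signs $\varepsilon_1,\ldots,\varepsilon_J$ are those of the noiseless path. Therefore
$$F(1)\to2\cosh(x+\xi'),\qquad F(-1)\to2\cosh(x-\xi').$$
The first limit is the larger, and Lemma 1 gives (b).

Finally, the condition in the last assertion of the theorem implies the hypothesis of (a) for every $N$. If it fails for some $n$, then (3.1) holds for some $N>n$. This completes the proof of Theorem 1.

**4. Two corollaries.** For geometric weights, the two parts of Theorem 1 cover every case.

COROLLARY 1. *Let Assumption 1 hold, let $3\le N<\infty$, and let $a_n=\beta^{n-1}$ with $\beta>0$. The leader policy is uniformly optimal if and only if*
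$$\beta\in(0,\beta_{N-2}]\cup\{\beta_1,\ldots,\beta_{N-2}\}.$$

*Proof.* If $\beta\le\beta_{N-2}$, each $a_n$ with $n\ge2$ is at least the sum of the later weights. If $\beta=\beta_j$, then $a_n=a_{n+1}+\cdots+a_{n+j}$ when $n+j\le N$, and $a_n$ exceeds the sum of the later weights otherwise. In both cases (a) applies. For any other $\beta$ there is a $J$, $1\le J\le N-2$, with
$$\beta+\cdots+\beta^{J-1}<1<\beta+\cdots+\beta^J.$$
Then (b) applies with $n=N-J$.

The second corollary shows that no other policy can take the place of the leader policy when it fails.

COROLLARY 2. *Let Assumption 1 hold and let $N\le\infty$. If some policy is uniformly optimal, then so is the leader policy.*

*Proof.* Under the prior with equal masses at $(0,\pm1)$,
$$ER_N=\sum_n a_nE[\sigma_n\tanh D_{n-1}].$$
A uniformly optimal policy maximizes this, so $\sigma_n=\operatorname{sgn}D_{n-1}$ almost surely for every $n\ge2$. The same then holds under every parameter, because the laws of finitely many observations are mutually absolutely continuous. The sign $\sigma_1$ is independent of the observations. Reversing all the $v_n$ shows that its value does not affect the law of $R_N$ under a symmetric prior. So the given policy and the leader policy yield the same law of $R_N$.

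**5. Extension to infinitely many stages.** The examples of §3 depend on the existence of a last stage, and their advantage might disappear as $N\to\infty$. We show that no further discount factors are gained in the limit.

THEOREM 2. *Let Assumption 1 hold, let $N=\infty$, and let $a_n=\beta^{n-1}$ with $0<\beta<1$. The leader policy is uniformly optimal if and only if $\beta\le\frac12$ or $\beta=\beta_j$ for some $j\ge2$. For every other $\beta$ there is no uniformly optimal policy.*

We use (3.6) with $n=2$ and $b_k=\beta^k$. The prior and the payoff will be tuned so that the expected loss is governed by paths whose last wrong choice falls at one prescribed step $p$. That step then plays the part of a last stage. Put
$$H_p=\sum_{k=0}^{p-1}(\beta^k-\beta^p),$$
and note that $H_p$ increases with $p$.

LEMMA 2. *Let $\frac12<\beta<1$. Suppose that for some $x>0$ and $p\ge1$,*

(i) *$y_k^+\ne0$ for $1\le k<p$, and $y_p^+=0$;*

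(ii) *$y_p^-\ne0$;*

(iii) *$x<(2\beta-1)H_p$.*

*Then $F(1)>F(-1)$ for a suitable $\kappa>0$ and all large $T$.*

*Proof.* Let $\gamma=(2\beta-1)/(1-\beta)$, so that
$$\sum_{k>j}\beta^k-\beta^j=\gamma\beta^j. \tag{5.1}$$
Define $h_j=-\gamma\beta^j-j\kappa/2$ for $j\ge0$. Then
$$h_{j+1}-h_j=(2\beta-1)\beta^j-\kappa/2 .$$
As $\kappa/2$ decreases to $(2\beta-1)\beta^p$, the difference $h_p-h_0$ tends to $(2\beta-1)H_p$. By (iii) we may fix $\kappa/2$ slightly above $(2\beta-1)\beta^p$ so that
$$h_j<h_p\quad(j\ne p),\qquad x+h_0<h_p. \tag{5.2}$$
In what follows, $\delta$ denotes various positive constants independent of $T$.

For fixed $\eta$, almost surely $\eta y_k\to\infty$, so $\varepsilon_k=\eta$ for all large $k$. If $\varepsilon_k=\eta$ for every $k\ge1$, then by (5.1)
$$\eta\Big(x-\sum\beta^k\varepsilon_k\Big)\le x-\gamma=x+h_0 .$$
Otherwise let $j\ge1$ be the last index with $\varepsilon_j=-\eta$. Then $\eta y_j=-|y_j|$, and (3.6) and (5.1) give
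$$\eta\Big(x-\sum\beta^k\varepsilon_k\Big)=-|y_j|-\eta\sum_{k<j}\zeta_k-\gamma\beta^j .$$
The density of $\zeta_k$, multiplied by $\exp(-T^2\kappa\eta\zeta_k)$, equals $\exp(-T^2\kappa^2/2)$ times the density of $Z_k/T$. Hence the paths with last index $j$ contribute exactly $\exp(T^2\kappa h_j)\,Q_j(\varepsilon_0)$ to (3.7), where
$$Q_j(\varepsilon_0)=\sum_{\eta=\pm1}E_j\Big[e^{-T^2\kappa|y_j|};\ \varepsilon_j=-\eta,\ \ \varepsilon_k=\eta\text{ for all }k>j\Big].$$
Here $E_j$ refers to (3.6) with $\zeta_k=Z_k/T$ for $k<j$, the later increments being unchanged. Under $E_j$ the variable $y_j$ does not depend on $\eta$, so
$$Q_j(\varepsilon_0)\le E_je^{-T^2\kappa|y_j|}\le1. \tag{5.3}$$
Since $h_j\le-j\kappa/2$, we may sum over $j$ and use (5.2) to obtain
$$e^{-T^2\kappa h_p}F(\varepsilon_0)=Q_p(\varepsilon_0)+O(e^{-\delta T^2}). \tag{5.4}$$
The rest of the proof takes place under $E_p$.

First let $\varepsilon_0=-1$. For $k\ge1$ we have $|y_{k+1}|=\big||y_k|-\beta^k+\varepsilon_k\zeta_k\big|$. By induction, $|y_p|$ differs from $|y_p^-|$ by at most $\sum_{k<p}|Z_k|/T$. So (ii), (5.3) and the normal tail bound give
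$$Q_p(-1)=O(e^{-\delta T^2}). \tag{5.5}$$

Now let $\varepsilon_0=1$, and keep only the term $\eta=1$. By (i), outside an event of probability $O(e^{-\delta T^2})$ the signs $\varepsilon_k$, $k<p$, are those of the noiseless path. In that case $y_p=(Z_0+\cdots+Z_{p-1})/T$. Thus the event
$$-T^{-2}<y_p<0$$
has probability at least $\delta/T$ for large $T$. On this event $\varepsilon_p=-1$ and $e^{-T^2\kappa|y_p|}\ge e^{-\kappa}$.

We must still check that the later signs are likely to be positive. By (5.1) and the inequality $h_{p+i}\le h_p$,
$$\sum_{l=1}^i\beta^{p+l}-\beta^p=\gamma(\beta^p-\beta^{p+i})-\beta^{p+i}\le i\kappa/2\qquad(i\ge0).$$
Let $W=\sup_{i\ge0}|Z_p+\cdots+Z_{p+i}|/(i+1)$. This variable is almost surely finite and is independent of $y_p$. On the event above, if $\varepsilon_{p+1}=\cdots=\varepsilon_{p+i}=1$, then
$$y_{p+i+1}\ge-T^{-2}+(i+1)(\kappa/2-W/T).$$
When $W<T\kappa/4$ and $T^{-2}<\kappa/4$, it follows by induction that $\varepsilon_k=1$ for all $k>p$. Since $\Pr\{W<T\kappa/4\}\to1$, we conclude that
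$$Q_p(1)\ge\delta/T \tag{5.6}$$
for large $T$. The lemma follows from (5.4)–(5.6).

*Proof of Theorem 2.* If $\beta\le\frac12$ or $\beta=\beta_j$, the leader policy is uniformly optimal at every finite horizon, by Theorem 1. Under any policy $R_N\to R_\infty$ almost surely. Passing to the limit with bounded continuous nondecreasing $w$ proves sufficiency.

Now let $\frac12<\beta<1$ differ from every $\beta_j$. With $B_j=\beta+\cdots+\beta^j$, there is a $J\ge2$ such that $B_{J-1}<1<B_J$. Define $\xi,\xi'>0$ by (3.8). Summing the geometric series gives
$$\xi+\xi'=\beta^J,\qquad 2\beta-1=\beta^{J+1}+(1-\beta)\xi'>\beta^{J+1}. \tag{5.7}$$
We choose $x$ and $p$ satisfying (i) and (ii) of Lemma 2.

*Case* 1. $\xi'\ge\beta^{J+1}$. Take $x=\xi$ and $p=J$. For $1\le k\le J$,
$$y_k^+=B_{k-1}-B_{J-1},\qquad y_k^-=\xi+1-B_{k-1}\ge2\xi .$$
So (i) and (ii) hold. By (5.7), $\xi\le(1-\beta)\beta^J<\beta^{J+1}$. The first of these inequalities rules out $J=2$, for which $\xi=1-\beta$.

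*Case* 2. $\xi'<\beta^{J+1}$. Take $x=\beta^{J+1}-\xi'$ and $p=J+2$. Then $0<x<\xi$, so (3.9) applies. It gives $y_{J+1}^+=\beta^{J+1}$, whence $y_{J+2}^+=0$. It also gives
$$|y_{J+1}^-|=|\beta^{J+1}-2\xi'|<\beta^{J+1},$$
whence $y_{J+2}^-\ne0$. Again (i) and (ii) hold.

It remains to verify (iii). In both cases $p\ge3$, and $x<\beta^{J+1}<2\beta-1$ by (5.7). If $\beta\le\frac34$, then
$$H_p\ge H_3=1+\beta(1+\beta-3\beta^2)>1,$$
and (iii) follows. If $\beta>\frac34$, then $J=2$ and we are in Case 2. Here
$$x=(1-\beta)(1-\beta^2)<\tfrac12(1-\beta)<(2\beta-1)H_1\le(2\beta-1)H_p .$$

By Lemmas 1 and 2 the leader policy is not uniformly optimal. By Corollary 2 no other policy is. This completes the proof.

**6. Other exponential families.** We now drop Assumption 1. The families admitted in [2] have densities $C(\theta)\exp(\theta_1x_1+\theta_2x_2)$ with respect to a $\sigma$-finite measure $\mu$, where $\mu$ and the parameter set are invariant under interchange of coordinates. Theorem 1 of [2] states that, for equal weights, a finite horizon, a symmetric prior and a nondecreasing payoff, the leader's choice is optimal at every stage, whatever total has been recorded so far.

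The first weight only alters that total, and the first choice is immaterial by symmetry. So the leader policy is uniformly optimal for all these families if $N<\infty$ and $a_2=\cdots=a_N$. The next theorem shows that there are no other such weights. In particular, the discount factors found above, including those below $\frac12$, do not carry over to the whole class.

THEOREM 3. *Let $3\le N\le\infty$, and let the weights be positive and summable. Suppose $a_k\ne a_2$ for some stage $k\ge3$. Then there is a family of the above form, depending on the weights and supported on five points, for which the leader policy is not uniformly optimal.*

*Proof.* Let $S=\sum a_n$, and let $V$ consist of $0$ and the weights $a_l$, $l\ge3$. Choose $\alpha>1$ outside the countable field generated by the weights. For $s,s'\in\{1,\alpha\}$ and $a\in V$, consider
$$a_2s+as'-a_2-a_k\alpha. \tag{6.1}$$
Compare the coefficients of $1$ and $\alpha$. Since $a_k\ne a_2$, the number (6.1) vanishes only when $s=1$, $s'=\alpha$ and $a=a_k$. The set $V$ is compact and $a_k$ is an isolated point of it. Hence all other values of (6.1) have absolute value at least some $\rho>0$. Fix $L>9S/\rho$.

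In the coordinates $(u,v)$, let $\mu$ give mass $1$ to the origin and mass $q$ to each of the four points
$$(L,\pm1),\qquad(L\alpha,\pm2).$$
Call these four points *rare*. Give equal prior mass to $\theta=\pm(\frac12,-\frac12)$. The two densities are $Ce^{\pm v}$, where $C\to1$ as $q\to0$. Put
$$r^*=a_1(L+1)+a_2(L-1)+a_k(L\alpha-2),\qquad \delta=\min(a_2,a_k),$$
and say that a policy *fails* if $R_N\le r^*+\delta$. Choose a finite $K$, $k\le K\le N$, with $(L\alpha+2)\sum_{l>K}a_l<\delta$. The stages after $K$ then contribute less than $\delta$ in absolute value to $R_N$.

Compare the leader policy with the policy which differs from it only in taking $\sigma_2=-1$ when $(u_1,v_1)=(L,1)$. The two totals agree unless $(u_1,v_1)=(L,1)$ and $x^2$ is rare. The probability that this happens and that two or more of $x^3,\ldots,x^K$ are also rare is $O(q^4)$.

Suppose it happens and at most one of $x^3,\ldots,x^K$ is rare. Let $u_2=Ls$. If $x^l$ is the other rare observation, let $u_l=Ls'$ and $a=a_l$; if there is none, let $a=0$. Under either policy, $R_N-r^*-\delta$ differs from $L$ times (6.1) by at most $9S$. So the policies fail or succeed together unless (6.1) vanishes.

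If (6.1) vanishes, then $|v_2|=1$, $|v_l|=2$ and $a_l=a_k$. The difference $R_N-r^*$ is then at distance less than $\delta$ from
$$a_2(\sigma_2v_2+1)+a_k(\sigma_lv_l+2).$$
This number is either $0$ or at least $2\delta$. Failure therefore occurs exactly when $\sigma_2v_2=-1$ and $\sigma_lv_l=-2$. For the leader policy this means $(v_1,v_2,v_l)=(1,-1,-2)$, which has probability $q^3C^K\cosh2$. For the other policy it means $(v_1,v_2,v_l)=(1,1,-2)$, which has probability $q^3C^K$.

There is at least one such $l$, namely $l=k$. So the failure probability of the leader policy exceeds that of the other policy by at least
$$q^3C^K(\cosh2-1)-O(q^4).$$
This is positive for small $q$, and the theorem is proved.

Two questions are not settled here. The coordinates in the last example are dependent, and we have not determined which weights serve for all pairs of independent populations. Also, for normal variables at one fixed finite horizon, we do not know whether the condition in Theorem 1(a) is necessary when the weights are not geometric.

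REFERENCES

[1] D. A. BERRY AND B. FRISTEDT, *Bernoulli one-armed bandits—arbitrary discount sequences*, Ann. Statist., 7 (1979), pp. 1086–1105.

[2] L. BROWN, *Optimal policies for a sequential decision process*, J. Soc. Indust. Appl. Math., 13 (1965), no. 1.

[3] Z. CHEN, Y. LIN, AND J. ZHANG, *A confirmation of a conjecture on the Feldman's two-armed bandit problem*, arXiv:2206.00821, 2022.

[4] K. DAJANI, M. DE VRIES, V. KOMORNIK, AND P. LORETI, *Optimal expansions in non-integer bases*, Proc. Amer. Math. Soc., 140 (2012), pp. 437–447.

[5] D. FELDMAN, *Contributions to the "two-armed bandit" problem*, Ann. Math. Statist., 33 (1962), pp. 847–856.

[6] S. C. JAQUETTE, *A utility criterion for Markov decision processes*, Management Sci., 23 (1976), pp. 43–49.
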